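\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}
\title{Optimism Needs Commitment: Sharp Limits for Risk-Seeking Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimistic value functions, introduced by Zhang, Li, Ozdaglar, Shamma and Zardini, make cooperating agents risk-seeking about each other's actions. Their decentralized Bellman equation assumes deterministic transitions. We determine the cost of removing this assumption, measured by the number $k$ of times that the agents must repeat a joint action. For the KL penalty with optimism $\beta$, discount $\gamma$ and horizon $H=1/(1-\gamma)$, there is a sharp threshold at $k=\beta\gamma H/2$. Below it, the best possible error is asymptotically an explicit fraction of the value range. Above it, the error is exponentially small. A decentralized algorithm attains these limits with a sample size independent of the number of agents. We then optimize over all forms of optimism. For every $k$, we find exactly how close to the team optimum a value can be if it is computable from $k$ repetitions and never exceeds that optimum. An explicit convex risk measure reaches this limit asymptotically. To come within $\eps$ of the optimum when optimal joint actions have probability $e^{-L}$, it needs about $(L/2)\sqrt{H^2/\eps}$ repetitions, whereas the KL penalty needs about $(L/2)H^2/\eps$.
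\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), a good action can look poor because teammates rarely play their part. Optimistic learners respond by giving extra weight to favorable outcomes~\cite{lauer,matignon,wei}. Zhang et al.~\cite{zhang} made this idea precise. They apply a convex risk measure to the joint action in the Bellman equation and derive a policy-gradient theorem for the resulting \emph{optimistic value}. For the KL penalty and deterministic transitions, they give a recursion that each agent can run without observing the others. They leave open other risk measures and sample-complexity guarantees. Risk-seeking objectives have since been used for decentralized planning as well~\cite{sinha}.

With random transitions, an agent who sees a good outcome cannot tell whether to credit its teammates or luck. This difficulty is familiar for optimistic learners~\cite{wei} and in control as inference~\cite{levine}. A known remedy is to hold behavior fixed for a while, as in the commitment sequences of Kapetanakis, Kudenko and Strens~\cite{kapetanakis} or the exploration phases of~\cite{yongacoglu}. These methods repeat until the noise averages out, and do not say how much repetition is necessary. The sharp sample bounds for learning KL-regularized policies~\cite{liu1,liu2} do not answer this either. They are linear in the number of state--action pairs, which is exponential in the number of agents. We therefore ask: \emph{How much optimism can a team evaluate if it repeats each joint action only $k$ times, and which risk measure makes the best use of these repetitions?}

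Our tools come from statistics and approximation theory. Tossing each coin of a population $k$ times reveals $k$ moments of the biases, which determine their law to Wasserstein distance $\Theta(1/k)$~\cite{tian,vinayak}. That metric is too coarse here, since optimistic values depend on exponentially rare actions. For the same reason we need relative approximation of the exponential, rather than the absolute approximation studied in~\cite{aggarwal}. The critical degree for this scalar problem, and the potential-theoretic method behind it, are classical~\cite{mhaskar,saff}. We also use Chebyshev moment matching, as in~\cite{wu}, and the shortfall risk measures of F\"ollmer and Schied~\cite{follmer}. Risk measures with unbiased finite-batch estimates appear in~\cite{rusz}, where the risk concerns the transition rather than the action.

\paragraph*{Statement of contribution}
We find the limiting minimax error of KL-optimistic evaluation over all finite multi-agent MDPs, as a function of the commitment length (Theorem~\ref{thm:kl}). The lower bound also applies to centralized adaptive algorithms. The upper bound is attained by a decentralized algorithm (Theorem~\ref{thm:alg}), whose analysis shows that the leading error does not compound over the horizon. We then give an exact, nonasymptotic limit for all forms of optimism (Theorem~\ref{thm:all}). Finally, we construct a convex risk measure that attains this limit asymptotically (Theorem~\ref{thm:risk}). Its commitment length improves quadratically on the KL penalty in both horizon and accuracy (Corollary~\ref{cor}).

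\section{Preliminaries}
We first recall the model of~\cite{zhang} and then describe what repeated actions reveal.

\subsection{Multi-agent MDPs}
There is a finite state set $\cS$, a finite joint action set $\cA=\cA_1\times\dots\times\cA_n$, a kernel $P(s'|s,a)$, a common deterministic reward $r(s,a)\in[0,1]$, and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. An \emph{instance} is such an MDP together with a product policy $\pi=\prod_i\pi_i$ of full support. The optimal value and $Q$-function of the team are $V^*$ and $Q^*$.

The \emph{type} of $(s,a)$ is the pair $(r,P)=(r(s,a),P(\cdot|s,a))$. We write $\bE_s$ for expectation over the type when $a\sim\pi_s$, and $Pw=\sum_{s'}P(s')w(s')$. Any finitely supported type laws, one for each state, are realized by some instance.

\subsection{Optimistic Value Functions}
For a convex risk measure $\sigma(\pi_s,\cdot)$, the optimistic value is the solution of
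\begin{equation}\label{eq:bellman}
V^\pi(s)=\sigma(\pi_s,-Q^\pi(s,\cdot)),\qquad Q^\pi=r+\gamma PV^\pi .
\end{equation}
Equivalently, it is the best return of an auxiliary joint policy that pays the dual penalty of $\sigma$ for deviating from $\pi$ \cite[Lemma~1]{zhang}. The penalty $\beta^{-1}\mathrm{KL}$ gives the entropic risk:
\begin{equation}\label{eq:kl}
V^\pi(s)=\beta^{-1}\log\bE_s\,e^{\beta(r+\gamma PV^\pi)} .
\end{equation}
The right side is a $\gamma$-contraction of $[0,H]^{\cS}$. Throughout,
\[
B=\beta\gamma H .
\]
The updates of~\cite{zhang} use $\overline Q_i(s,a_i)=\beta^{-1}\bE_s[e^{\beta Q^\pi}\mid a_i]$.

\subsection{Commitment}
Under \emph{$k$-commitment}, each agent draws $a_i\sim\pi_i(\cdot|s)$, uses it for $k$ visits to $s$, and then draws afresh. The state is public, so this needs no communication. The $k$ visits produce a \emph{block} $(r,s'_1,\dots,s'_k)$. Each agent sees the blocks and its own actions. The sampling scheme of \cite[Algorithm~1]{zhang} is the case $k=1$.

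\begin{defi}
Two instances on the same state set are \emph{$k$-equivalent} if their blocks have the same law at every state. The \emph{ambiguity} $\eps_k$ is half the supremum of the difference between their values~\eqref{eq:kl}, over all $k$-equivalent pairs and all states.
\end{defi}

Given the type, the next states in a block are independent with law $P$. Hence $k$-equivalence says exactly that
\begin{equation}\label{eq:moments}
\bE_s f(r,P)\ \text{is the same in both instances}
\end{equation}
whenever $f$ is a polynomial of degree at most $k$ in $P$. Its coefficients may be arbitrary functions of $r$.

\begin{example}[A lottery]\label{ex}
At $s_0$ the reward is $0$. The team moves to an absorbing state of reward $1$ with probability $x(a)$, and otherwise to an absorbing state of reward $0$. If $x(a)$ has law $\mu$ under $\pi$, then
\[
\textstyle V^\pi(s_0)=\beta^{-1}\log\int e^{Bx}\,d\mu(x).
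\]
Two lotteries are $k$-equivalent when their laws share $k$ moments. For instance, let two agents choose uniform bits. The lotteries $x=\mathbf 1\{a_1=a_2\}$ and $x\equiv1/2$ look identical to each agent when $k=1$. For large $B$, their values are about $\gamma H$ and $\gamma H/2$.
\end{example}

\begin{lemma}[Indistinguishability]\label{lem:ind}
Let $\eps<\eps_k$.
\begin{enumerate}
\item[(i)] There are two MDPs with two agents and a common policy in which the observations of agent~1 under $k$-commitment have the same law, but the values differ by more than $2\eps$.
\item[(ii)] Let $\pi$ be uniform and $|\cA|$ large enough. No simulator algorithm that queries each pair $(s,a)$ at most $k$ times can estimate $V^\pi$ to sup-norm error $\eps$ with probability $2/3$ in every MDP.
\end{enumerate}
\end{lemma}
\begin{proof}
Take two $k$-equivalent instances whose values differ by more than $2\eps$. For (i), let agent~2 independently draw a joint action from each instance. In the first MDP only the first draw matters, and in the second only the second. The action of agent~1 has no effect.

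For (ii), choose one of the two instances and draw the type of every $(s,a)$ independently from its type law at $s$. The table holding one block for each $(s,a)$ has the same law under both choices, and the algorithm can be simulated from this table. As $|\cA|\to\infty$, the frequencies of the types converge. The fixed point~\eqref{eq:kl} is continuous in them, so it converges in probability to the value of the chosen instance. An accurate algorithm would thus identify the choice with probability $2/3-o(1)$, which is impossible.
\end{proof}

\section{Commitment Threshold for the Entropic Risk}
This section determines $\eps_k$ and gives a matching algorithm. For $0<\kappa\le1$, define
\[
F(\kappa)=\int_\kappa^1\!\sqrt{1-\kappa/x}\,dx=\sqrt{1-\kappa}-\kappa\artanh\sqrt{1-\kappa},
\]
and put $F(\kappa)=0$ for $\kappa>1$. Let $J_m$ be the Bessel function of the first kind.

\begin{theorem}[Commitment threshold]\label{thm:kl}
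Let $k\ge1$.
\begin{enumerate}
\item[(a)] For all $\beta$ and $\gamma$, we have $\eps_k\ge\frac12\gamma H\,F(2k/B)$.
\item[(b)] Let $\beta,\gamma,k$ vary in any way such that $B\to\infty$ and $2k/B\to\kappa\in(0,\infty)$. Then
\[
\eps_k/(\gamma H)\longrightarrow F(\kappa)/2 .
\]
\item[(c)] Suppose $m=k+1>B/2$. Define $t>0$ and $\zeta$ by
\[
\cosh t=\frac{2m}{B},\qquad \zeta=\frac{e^{-m(t-\tanh t)}}{1-e^{-t}} .
\]
If $\zeta\le1/5$, then $J_m(B/2)\le\beta\eps_k\le8H\zeta$.
\end{enumerate}
\end{theorem}
The proof is in the Appendix. The lower bounds use lotteries, and the upper bounds use Theorem~\ref{thm:alg} below.

\begin{rmk}[Interpretation]
The error is a fixed fraction of the value range until $k$ reaches $B/2$, and $F(\kappa)\sim\frac23(1-\kappa)^{3/2}$ as $\kappa\uparrow1$. Beyond the threshold, Debye's formula~\cite{watson} gives $J_m(B/2)=e^{-m(t-\tanh t)+O(\log m)}$ for fixed $t$. So the two bounds in (c) have the same exponential rate when either $\beta$ or $\gamma$ is fixed.

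The obstruction also affects the policy update. Give an agent two actions that select the two lotteries used for (a). Swapping them leaves the law of its observations unchanged. It reverses the order of its two values $\overline Q_i$, whose ratio is at least $e^{BF(2k/B)}$. The agent therefore cannot choose the greedy action better than by a coin toss.
\end{rmk}

\subsection{Decentralized Evaluation Algorithm}
The natural approach is to replace $e^{Bx}$ by a polynomial in~\eqref{eq:kl}. A contraction argument then multiplies the approximation error by $H$, which is too much below the threshold. We avoid this loss by using a log-concave polynomial and undoing its distortion after each backup.

\begin{defi}
An \emph{$\eta$-surrogate} is a pair $(p,U)$ on $[0,1]$. Here $U$ is concave and $C^1$, with $U(0)=0$ and $0<U'\le1$, and $p(x)=\sum_{l=0}^kp_lx^l$ is positive, with $|\log p-BU|\le\eta$. Its \emph{distortion} is $\Delta=1-U(1)$.
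\end{defi}

Note that $x-\Delta\le U(x)\le x$. Put $v=V^\pi/H$, so that $e^{\beta Hv(s)}=\bE_se^{\beta r+BPv}$. For $w\in[0,1]^{\cS}$, let
\[
(Gw)(s)=(\beta H)^{-1}\log\bE_s\,e^{\beta r+BU(Pw)} .
\]

\begin{lemma}[Distortion does not compound]\label{lem:inv}
If $w\le v\le U(w)+d$ at every state, then
\[
v-\gamma d\le Gw\le\min\{v,\ U(v)+(1-\gamma)\Delta\}.
\]
\end{lemma}
\begin{proof}
By concavity, every type satisfies
\begin{equation}\label{eq:pointwise}
U(Pw)\le Pv\le U(Pw)+d .
\end{equation}
This gives $v-\gamma d\le Gw\le v$. Now fix $s$, and put $q=(1-\gamma)r+\gamma Pv$ and $\theta=U'(v(s))\in(0,1]$. Using $r\le U(r)+\Delta$, monotonicity and concavity,
\begin{align*}
&(1-\gamma)r+\gamma U(Pw)\le U(q)+(1-\gamma)\Delta\\
&\qquad\le U(v(s))+\theta(q-v(s))+(1-\gamma)\Delta .
\end{align*}
Multiply by $\beta H$, exponentiate and apply $\bE_s$. The remaining bound follows from Jensen's inequality:
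\[
\bE_se^{\theta\beta H(q-v(s))}\le\big(\bE_se^{\beta H(q-v(s))}\big)^\theta=1.\qedhere
\]
\end{proof}

Algorithm~\ref{alg} maintains the hypothesis of this lemma. We assume that blocks can be collected at every state.

\begin{algorithm}[t]
\caption{Agent $i$'s Evaluation with $k$-Commitment}\label{alg}
\begin{algorithmic}[1]
\Require Surrogate $(p,U)$, margin $\xi$, rounds $R$, batch size $M$
\State $w_0\gets0$
\For{$j=0,\dots,R$ and each state $s$}
\State Collect $M$ fresh blocks at $s$
\State $Z\gets$ their average of $e^{\beta r}\sum_{l=0}^kp_l\prod_{h=1}^lw_j(s'_h)$
\State $g_j(s)\gets(\beta H)^{-1}\log Z$ \ (or $0$ if $Z\le0$)
\State $y\gets g_j(s)-\xi-(1-\gamma)\Delta$, clipped to $[0,U(1)]$
\State $w_{j+1}(s)\gets U^{-1}(y)$
\EndFor
\State \Return $\widehat V=H(g_R+\gamma\Delta/2)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Decentralized evaluation]\label{thm:alg}
For every $\eta$-surrogate,
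\[
\eps_k\le\bar\eps:=\gamma H\Delta/2+2H\eta/\beta .
\]
Moreover, let $\eps\in(0,H]$ and $\alpha\in(0,1)$. Put $\eta'=\min\{1,\beta\eps/(4H)\}$, $\xi=(\eta+\eta')/(\beta H)$ and $R=\lceil H\log(2H/\eps)\rceil$. With
\[
M=e^{O(k+\beta H+\eta)}\,(\eta')^{-2}\log\big(2|\cS|(R+1)/\alpha\big),
\]
Algorithm~\ref{alg} satisfies $\|\widehat V-V^\pi\|_\infty\le\bar\eps+\eps$ with probability at least $1-\alpha$.
\end{theorem}
\begin{proof}
Given $w_j$, each term averaged in line~4 has mean $\bE_se^{\beta r}p(Pw_j)\ge e^{-\eta}$. Expanding $p$ in shifted Chebyshev polynomials gives $\sum_l|p_l|\le3\cdot6^k\max_{[0,1]}p$. Each term is therefore at most $3\cdot6^ke^{\beta H+\eta}$ in absolute value. By Hoeffding's inequality and a union bound, all averages have relative error at most $\eta'/2$ with probability at least $1-\alpha$. On this event $|g_j-Gw_j|\le\xi$ for all $j$.

We claim that $w_j\le v\le U(w_j)+d_j$, where $d_0=1$ and
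\[
d_{j+1}=\gamma d_j+(1-\gamma)\Delta+2\xi .
\]
This holds for $j=0$. If it holds for $j$, Lemma~\ref{lem:inv} gives
\[
v-d_{j+1}\le g_j-\xi-(1-\gamma)\Delta\le U(v).
\]
Since $U(v)\in[0,U(1)]$, clipping preserves both inequalities. This proves the claim.

Now $d_R\le\Delta+2H\xi+\gamma^R$, and Lemma~\ref{lem:inv} gives $v-\gamma d_R-\xi\le g_R\le v+\xi$. As $2\gamma H+1\le2H$,
\[
\|\widehat V-V^\pi\|_\infty\le\gamma H\Delta/2+2H^2\xi+H\gamma^{R+1}\le\bar\eps+\eps .
\]
Finally, run the algorithm with exact expectations and $\eta'=0$. Its output is the same on $k$-equivalent instances. Letting $R\to\infty$ gives $\eps_k\le\bar\eps$.
\end{proof}

\begin{rmk}[Local values]
The sample size depends on neither $n$ nor $|\cA|$. Since~\eqref{eq:pointwise} holds for each joint action, it can also be averaged conditionally on $a_i$. Thus $M$ blocks with own action $a_i$ in the last round estimate $\beta^{-1}\log(\beta\overline Q_i(s,a_i))$ to the same accuracy.
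\end{rmk}

\section{Optimal Optimism for a Given Commitment}
Optimism is useful because it reveals what the team could achieve by coordinating. We now ask how well any notion of value can do this with $k$ repetitions.

\begin{defi}
A \emph{rule} assigns a vector $W\in\bR^{\cS}$ to each instance. It is \emph{sound} if always $W\le V^*$, and \emph{$k$-evaluable} if it agrees on $k$-equivalent instances. An instance is \emph{$\delta$-covered} if, at every state, $\pi_s$ gives probability at least $\delta$ to the maximizers of $Q^*(s,\cdot)$. The \emph{deficit} of a rule is the supremum of $V^*(s)-W(s)$ over $\delta$-covered instances and their states.
\end{defi}

Every optimistic value with a nonnegative penalty is sound. Fix $\delta\in(0,1)$, and write $\lambda=\arcosh(\delta^{-1/2})$. Let $T_k$ be the Chebyshev polynomial and
\[
C_k(y)=\tfrac12\big(1+T_k(2y-1)\big).
\]
Then $0\le C_k\le1$ on $[0,1]$, and $C_k(y)=\cosh^2(k\arcosh\sqrt y)$ for $y\ge1$.

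\begin{theorem}[Exact limit of optimism]\label{thm:all}
The smallest deficit of a sound $k$-evaluable rule is
\begin{equation}\label{eq:deficit}
\frac1{1-\gamma}-\frac1{1-\gamma c},\qquad c=\frac1{\cosh^2(\lambda/k)} .
\end{equation}
\end{theorem}
\begin{proof}
Note that $C_k(1/c)=1/\delta$.

\emph{Lower bound.} Let $c=x_0>\dots>x_k=0$ be the extremal points of $T_k(2x/c-1)$ in $[0,c]$. Lagrange interpolation gives $p(1)=\sum_j(-1)^jb_jp(x_j)$ for $\deg p\le k$, with all $b_j>0$. Taking $p(x)=C_k(x/c)$ shows that $\sum_{j\text{ even}}b_j=1/\delta$. Write $[x]$ for the unit mass at $x$. Then
\[
\mu^0=\delta\sum_{j\text{ even}}b_j[x_j],\qquad
\mu^1=\delta[1]+\delta\sum_{j\text{ odd}}b_j[x_j]
\]
are probability measures that share $k$ moments.

Consider a state with reward $1$ where the team stays with probability $x(a)$, and otherwise moves to an absorbing state of reward $0$. Let $x(a)$ have law $\mu^0$ or $\mu^1$. The two instances are $k$-equivalent. The first has optimal value $1/(1-\gamma c)$, so a sound $k$-evaluable rule is at most this on both. The second is $\delta$-covered and has optimal value $1/(1-\gamma)$.

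\emph{Upper bound.} Let $W(s)$ be the infimum of the optimal value at $s$ over the $k$-equivalence class. This rule is sound and $k$-evaluable. Take a $\delta$-covered instance $I$ and an equivalent instance $I'$, and let $u$ be the optimal value of $I'$.

Fix $s$. Every type of $I'$ at $s$ satisfies $r+\gamma Pu\le u(s)$. In particular $r\le u(s)$. The reward laws agree, so this also holds in $I$. For $\tau>0$, put
\[
y=\frac{\gamma Pu}{u(s)-r+\tau}\ge0 .
\]
In $I'$ we have $y\le1$, so $\bE_sC_k(y)\le1$. By~\eqref{eq:moments}, the same bound holds in $I$. Since $C_k(y)\ge0$, some optimal action of $I$ has $C_k(y)\le1/\delta$, and hence $y\le1/c$. There are finitely many actions, so letting $\tau\to0$ gives an optimal action of $I$ with
\[
u(s)\ge r+\gamma c\,Pu .
\]
Choose such an action at each state. This defines an optimal policy of $I$ whose return at discount $\gamma c$ is at most $u$. Therefore $V^*-u\le\sum_{t\ge0}(\gamma^t-(\gamma c)^t)$, which is~\eqref{eq:deficit}.
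\end{proof}

\begin{rmk}[Interpretation]
Limited commitment acts as a reduction of the discount factor from $\gamma$ to $\gamma c$. For $k=1$ we get $c=\delta$, the probability of coordinating by chance. The lower bound also tolerates approximate evaluation. If a sound rule has deficit $d$ and lies within $e$ of a $k$-evaluable rule, the same two instances show that $d+2e$ is at least~\eqref{eq:deficit}.
\end{rmk}

\subsection{A Polynomial Risk Measure}
The rule in the last proof is not given in the form~\eqref{eq:bellman}. We now construct one that is. For integers $j,m\ge1$, let
\begin{align*}
\psi(t)&=C_j(1+t)\left(\frac{C_m(1+t)-1}{m^2t}\right)^{3},\\
\ell(x)&=\int_{-1}^x(x-t)\,\psi(t)\,dt\qquad(x\ge-1),
\end{align*}
and put $\ell=0$ on $(-\infty,-1]$. The polynomial $\psi$ is nonnegative on $[-1,\infty)$. Thus $\ell$ is convex on $\bR$, and on $[-1,\infty)$ it is a strictly increasing polynomial of degree $j+3m-1$. Define $\sigma(\pi_s,-Q)$ as the unique number $z$ with
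\begin{equation}\label{eq:shortfall}
\bE_{a\sim\pi_s}\,\ell\big((Q(a)-z)/H\big)=\ell(0).
\end{equation}
This is a shortfall risk measure~\cite{follmer}. Monotonicity and translation invariance are immediate, and convexity follows from that of $\ell$.

\begin{theorem}[Optimism with exact evaluation]\label{thm:risk}
The optimistic value defined by \eqref{eq:bellman} and~\eqref{eq:shortfall} is sound and is $k$-evaluable for $k=j+3m-1$. For every $\delta\in(0,1)$, its deficit is at most
\begin{equation}\label{eq:riskdef}
H^2\big(\sinh^2(\lambda/j)+2/m^2\big).
\end{equation}
\end{theorem}
\begin{proof}
The root of~\eqref{eq:shortfall} lies between $\min Q$ and $\max Q$. So the Bellman operator is a monotone $\gamma$-contraction of $[0,H]^{\cS}$, and $V^\pi\le V^*$. On this set, every argument of $\ell$ lies in $[-1,1]$, where $\ell$ is a polynomial of degree $k$. By~\eqref{eq:moments}, $k$-equivalent instances have the same operator and hence the same value.

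For $t=-\sin^2\phi\in[-1,0)$, the fraction in $\psi$ equals $\sin^2(m\phi)/(m^2\sin^2\phi)$. This is at most $\min\{1,1/(m^2|t|)\}$, so
\[
\ell(0)\le\int_0^\infty t\min\{1,(m^2t)^{-3}\}\,dt=\frac3{2m^4}.
\]
For $t=\sinh^2\phi>0$, the fraction equals $\sinh^2(m\phi)/(m^2\sinh^2\phi)\ge1$. Hence $\psi(t)\ge1/\delta$ for $t\ge\sinh^2(\lambda/j)$. With $x_*=\sinh^2(\lambda/j)+2/m^2$, we obtain
\[
\ell(x_*)\ge\frac1{2\delta}\Big(\frac2{m^2}\Big)^2\ge\frac{\ell(0)}\delta .
\]
In a $\delta$-covered instance, \eqref{eq:shortfall} and $\ell\ge0$ give an optimal action $a$ at each $s$ with $\ell((Q^\pi(s,a)-V^\pi(s))/H)\le\ell(0)/\delta$. Thus $V^\pi(s)\ge Q^\pi(s,a)-Hx_*$. It follows that $\|V^*-V^\pi\|_\infty\le\gamma\|V^*-V^\pi\|_\infty+Hx_*$, which proves~\eqref{eq:riskdef}.
\end{proof}

\begin{rmk}[Decentralized update]
The counterpart of $\overline Q_i$ is the score $\bE_s[\ell((Q^\pi-V^\pi(s))/H)\mid a_i]$. Given $V^\pi$, one block yields an unbiased estimate of it. Suppose that the instance is $\delta$-covered, and that each state has a unique optimal joint action whose $Q^*$-gap exceeds~\eqref{eq:riskdef}. Then one simultaneous greedy step on the exact scores gives the optimal policy. Indeed, the scores average to $\ell(0)$. So a greedy $a_i$ belongs to a joint action with $Q^*\ge Q^\pi\ge V^\pi(s)$, and only the optimal action qualifies.
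\end{rmk}

\begin{corollary}[Optimal versus entropic optimism]\label{cor}
Put $L=\log(1/\delta)$ and $\Lambda=H^2/\eps$. Let $\delta\to0$, $\gamma\to1$ and $\eps/H\to0$.
\begin{enumerate}
\item[(a)] The least $k$ for which a sound $k$-evaluable rule has deficit at most $\eps$ is $(1+o(1))\frac L2\sqrt\Lambda$. The same holds if the rule must come from a convex risk measure through~\eqref{eq:bellman}.
\item[(b)] The least $k$ for which some entropic value has deficit at most $\eps$ and ambiguity $\eps_k\le\eps$ is $(1+o(1))\frac L2\Lambda$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) We have $\lambda\sim L/2$ and $\Lambda\to\infty$. The quantity~\eqref{eq:deficit} is at most $\eps$ exactly when
\begin{equation}\label{eq:exactk}
\tanh^2(\lambda/k)\le\frac{\eps}{\gamma H(H-\eps)} .
\end{equation}
The right side is $(1+o(1))/\Lambda$, which gives the first claim. For the second, apply Theorem~\ref{thm:risk} with $j=\lceil\lambda/\arsinh\sqrt{(1-2/L)/\Lambda}\,\rceil$ and $m=\lceil\sqrt{L\Lambda}\,\rceil=o(j)$.

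(b) Consider one state where the reward is $1$ on joint actions of total probability $\delta$, and $0$ otherwise. By the dual form of the entropic risk,
\[
V^\pi=H\max_{q\in[0,1]}\big(q-\beta^{-1}\mathrm{KL}(q\|\delta)\big),
\]
where the divergence is between Bernoulli laws and is at least $qL-\log2$. If $V^\pi\ge H-\eps$, the maximizer has $q\ge1-\eps/H$ and $\mathrm{KL}(q\|\delta)\le\beta\eps/H$. Hence $B\ge(1-o(1))L\Lambda$. By Theorem~\ref{thm:kl}(a), $\eps_k\le\eps$ forces $F(2k/B)\to0$, so $k\ge(1-o(1))B/2$.

Conversely, take $\beta=HL/\eps$. In a $\delta$-covered instance, \eqref{eq:kl} gives $V^\pi(s)\ge Q^\pi(s,a)-L/\beta$ for some optimal $a$. The deficit is thus at most $\eps$. For any fixed $\kappa>1$ and $k=\lceil\kappa B/2\rceil$, we have $\zeta\to0$, and Theorem~\ref{thm:kl}(c) eventually gives $\eps_k\le8\eps\zeta/L\le\eps$.
\end{proof}

\section{Numerical Result}
The following numbers are evaluations of the formulas above. Table~\ref{tab} shows the entropic error curve. At half the threshold, the error is still at least $13\%$ of $\gamma H$, however many blocks are collected.

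\begin{table}[h]
\centering
\caption{Limiting error of entropic evaluation.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
$2k/B$&0.1&0.25&0.5&0.75&0.9&$\ge1$\\
\midrule
$\eps_k/(\gamma H)$&0.383&0.268&0.133&0.044&0.011&0\\
\bottomrule
\end{tabular}
\end{table}

Next take ten agents who each choose uniformly among three actions, so that $\delta=3^{-10}$. Let $\gamma=0.9$ and $\eps=0.1$. By~\eqref{eq:exactk}, the best sound rule needs exactly $k=185$. The polynomial risk measure with $j=261$ and $m=68$ has deficit at most $\eps$ and is exactly evaluable with $k=464$. The entropic risk needs $\beta>1098$ for this deficit, already in the one-state instance above. Since $F(0.89)>2\eps/(\gamma H)$, evaluating it to within $\eps$ requires $k>4397$.

\section{Conclusion}
The deterministic-transition assumption in the decentralized evaluation of~\cite{zhang} cannot be dropped without changing how the agents sample. For the KL penalty, a commitment of about $\beta\gamma H/2$ visits is necessary and sufficient. Over all forms of optimism, the limit is given exactly by~\eqref{eq:deficit}, and a polynomial shortfall risk measure attains it asymptotically.

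We have optimized the commitment length, not the number of samples. The sample bound of Theorem~\ref{thm:alg} is independent of the number of agents but exponential in $\beta H$, and the best trade-off between the two resources remains open. We also do not know whether a convex risk measure attains~\eqref{eq:deficit} exactly for every finite $k$.

\begin{thebibliography}{99}
\bibitem{lauer} M. Lauer and M. Riedmiller, ``An algorithm for distributed reinforcement learning in cooperative multi-agent systems,'' in \emph{ICML}, 2000.
\bibitem{matignon} L. Matignon, G. J. Laurent, and N. Le Fort-Piat, ``Hysteretic Q-learning: an algorithm for decentralized reinforcement learning in cooperative multi-agent teams,'' in \emph{IROS}, 2007.
\bibitem{wei} E. Wei and S. Luke, ``Lenient learning in independent-learner stochastic cooperative games,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\bibitem{zhang} R. Zhang, N. Li, A. Ozdaglar, J. Shamma, and G. Zardini, ``Optimism as risk-seeking in multi-agent reinforcement learning,'' arXiv:2509.24047, 2025.
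\bibitem{sinha} A. Sinha, M. Geist, and A. Mahajan, ``Risk-seeking conservative policy iteration with agent-state based policies for Dec-POMDPs with guaranteed convergence,'' arXiv:2604.09495, 2026.
\bibitem{levine} S. Levine, ``Reinforcement learning and control as probabilistic inference: tutorial and review,'' arXiv:1805.00909, 2018.
\bibitem{kapetanakis} S. Kapetanakis, D. Kudenko, and M. J. A. Strens, ``Learning to coordinate using commitment sequences in cooperative multi-agent systems,'' in \emph{Adaptive Agents and Multi-Agent Systems II}, Springer, 2005.
\bibitem{yongacoglu} B. Yongacoglu, G. Arslan, and S. Y\"uksel, ``Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information,'' arXiv:1903.05812, 2019.
\bibitem{liu1} A. Liu, ``Sharp sample complexity of KL-regularized reinforcement learning,'' arXiv:2611.13480, 2026.
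\bibitem{liu2} A. Liu, ``Offline KL-regularized reinforcement learning with stochastic transitions,'' arXiv:2611.17603, 2026.
\bibitem{tian} K. Tian, W. Kong, and G. Valiant, ``Learning populations of parameters,'' in \emph{NeurIPS}, 2017.
\bibitem{vinayak} R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade, ``Maximum likelihood estimation for learning populations of parameters,'' in \emph{ICML}, 2019.
\bibitem{aggarwal} A. Aggarwal and J. Alman, ``Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation,'' in \emph{CCC}, 2022.
\bibitem{mhaskar} H. N. Mhaskar and E. B. Saff, ``Where does the sup norm of a weighted polynomial live?'' \emph{Constr. Approx.}, vol. 1, 1985.
\bibitem{saff} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{wu} Y. Wu and P. Yang, ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \emph{Ann. Statist.}, vol. 47, 2019.
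\bibitem{follmer} H. F\"ollmer and A. Schied, ``Convex measures of risk and trading constraints,'' \emph{Finance Stoch.}, vol. 6, 2002.
\bibitem{rusz} A. Ruszczy\'nski and T. Zhang, ``Reinforcement learning with Markov risk measures and multipattern risk approximation,'' arXiv:2605.00654, 2026.
\bibitem{watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge Univ. Press, 1944.
\end{thebibliography}

\appendix
\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:kl}}
Suppose that nonzero positive measures $\mu^0,\mu^1$ on $[0,1]$ have equal moments of orders $0,\dots,k$. Normalize them by their common mass. By Carath\'eodory's theorem, each can be replaced by a finitely supported law with the same moments and the same integral of $e^{Bx}$. Example~\ref{ex} then gives
\begin{equation}\label{eq:pair}
2\beta\eps_k\ge\log\frac{\int e^{Bx}\,d\mu^1}{\int e^{Bx}\,d\mu^0}.
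\end{equation}

\emph{Part (a).} We may assume $\kappa=2k/B<1$. Put $x(z)=\kappa(2+z+1/z)/4$, and choose $t>0$ with $\kappa\cosh^2(t/2)=1$. Then
\[
x(e^{-t})=1,\quad B=k(1+\cosh t),\quad BF(\kappa)=k(\sinh t-t).
\]
The last identity follows by substituting $x=\kappa\cosh^2(\tau/2)$ in the integral defining $F$.

For a real polynomial $p$ of degree at most $k$, the function $z^ke^{-kz}p(x(z))$ is entire. Let $\omega$ be the probability measure on the unit circle given by the Poisson kernel at $e^{-t}$. On the circle $x(z)\in[0,\kappa]$, so Poisson's formula gives
\begin{gather*}
p(1)=\int p(x(z))\,h(z)\,d\omega(z),\\
h(z)=e^{k(t+e^{-t})}\operatorname{Re}(z^ke^{-kz}).
\end{gather*}
Let $\mu^0$ be the image of $h_+\,d\omega$ under $x(\cdot)$, and let $\mu^1$ be $[1]$ plus the image of $h_-\,d\omega$. Their moments agree up to order $k$. On the circle, $Bx(z)=k(1+\operatorname{Re}z)$, so
\[
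|h(z)|\,e^{Bx(z)}\le e^{k(1+t+e^{-t})}.
\]
The right side of~\eqref{eq:pair} is therefore at least $B-k(1+t+e^{-t})=k(\sinh t-t)=BF(\kappa)$. Since $B/\beta=\gamma H$, this proves (a).

\emph{Part (c).} Let $b=B/2$, let $z=e^{\mathrm i\theta}$ be uniform on the circle, and put $x=(1+\cos\theta)/2$. The function
\[
h=\operatorname{Re}(z^me^{-bz})=e^{-b\cos\theta}\cos(m\theta-b\sin\theta)
\]
has no Fourier frequencies in $[-k,k]$. Hence the images $\mu^1,\mu^0$ under $x$ of the measures with densities $h_+,h_-$ have equal moments up to order $k$. Write $I_1,I_0$ for their integrals of $e^{Bx}$. Bessel's integral gives $I_1-I_0=e^bJ_m(b)$, which is positive for $0<b<m$. Also $I_1+I_0\le e^b$. Thus
\[
\log\frac{I_1}{I_0}=2\artanh\frac{I_1-I_0}{I_1+I_0}\ge2J_m(b),
\]
and \eqref{eq:pair} gives the lower bound in (c).\qed

\subsection{Proof of Theorem~\ref{thm:kl}(b)}
\begin{lemma}[Log-concave surrogates]\label{lem:sur}
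Fix $\kappa\in(0,1]$ and $\tau\in(0,1)$. For all large $B$, there is a $0$-surrogate of degree at most $(1-\tau/2)\kappa B/2$ with distortion at most $F(\kappa)+3\tau$.
\end{lemma}
\begin{proof}
Let $\mu$ be the measure of mass $\kappa/2$ on $[0,\kappa]$ with density proportional to $\sqrt{(\kappa-t)/t}$. This scaled Marchenko--Pastur law has Stieltjes transform $\int(z-t)^{-1}d\mu(t)=1-\sqrt{1-\kappa/z}$. Integrate along a horizontal segment in the upper half-plane, take real parts, and let its height tend to zero. The potential $u(x)=\int\log|x-t|\,d\mu(t)$ then satisfies
\[
u(x)-u(0)=\int_0^x\Big(1-\sqrt{(1-\kappa/y)_+}\Big)dy\qquad(x\ge0).
\]
So $u$ is concave on $[0,\infty)$, with $0\le u'\le1$ and $u(1)-u(0)=1-F(\kappa)$.

Convolve $\mu$ with a smooth probability density supported in $[-\tau,0]$. The result has a smooth compactly supported density $g$ of mass $\kappa/2$. Put
\[
u_y(x)=\int\log|x-t+\mathrm iy|\,g(t)\,dt .
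\]
The function $u_0$ is smooth and is an average of the translates $u(\cdot+h)$ with $h\in[0,\tau]$. Therefore $U_*=(1-\tau)u_0+\frac{\tau\kappa}4\log(1+x)$ satisfies, on $[0,1]$,
\begin{equation}\label{eq:open}
\begin{gathered}
U_*''<0,\qquad0<U_*'<1,\\
U_*(1)-U_*(0)>1-F(\kappa)-3\tau .
\end{gathered}
\end{equation}
These conditions are open in $C^2[0,1]$.

As $y\downarrow0$, we have $u_y\to u_0$ in $C^2[0,1]$. Indeed, derivatives can be moved onto $g$, and $\log|\cdot+\mathrm iy|\to\log|\cdot|$ locally in $L^1$. For fixed $y>0$ the kernel is smooth. So $u_y$ is a $C^2$ limit of sums $\frac\kappa{2d}\sum_{l=1}^d\log|x-t_l+\mathrm iy|$, obtained by approximating $g$ weakly by equal point masses. Fix such a sum for which~\eqref{eq:open} still holds when it replaces $u_0$. Define
\[
\tilde p(x)=(1+x)^{\lfloor\tau\kappa B/4\rfloor}\prod_{l=1}^d\big((x-t_l)^2+y^2\big)^{\lfloor(1-\tau)\kappa B/(4d)\rfloor}.
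\]
Its degree is at most $(1-\tau/2)\kappa B/2$. As $B\to\infty$, the function $B^{-1}\log\tilde p$ converges in $C^2[0,1]$ to the modified $U_*$, so it eventually satisfies~\eqref{eq:open}. Take $p=\tilde p/\tilde p(0)$ and $U=B^{-1}\log p$.
\end{proof}

Apply Lemma~\ref{lem:sur} with $\min\{\kappa,1\}$. The degree is eventually at most $k$, and the surrogate depends on $\beta$ and $\gamma$ only through $B$. Theorem~\ref{thm:alg} gives $\limsup\eps_k/(\gamma H)\le(F(\kappa)+3\tau)/2$. Let $\tau\to0$. The matching lower bound follows from (a) and the continuity of $F$.\qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:kl}(c)}
Put $b=B/2$. We work with absolutely convergent Laurent series on $|z|=1$ with real coefficients. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, which is submultiplicative. Let $\Pi$ keep the powers $z^l$ with $l\le0$, and write $\tilde g(z)=g(1/z)$. By the generating function of the Bessel functions,
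\begin{align*}
\varphi(z)&:=z^me^{-\frac b2(z-1/z)}=\textstyle\sum_{l\in\mathbb Z}J_l(b)z^{m-l},\\
\varphi(z)^2&=\textstyle\sum_{l\in\mathbb Z}J_l(2b)z^{2m-l}.
\end{align*}
On the circle, $|\varphi|=1$ and $\tilde\varphi=1/\varphi$. Cauchy's estimate on $|z|=e^t$ gives $|J_l(y)|\le e^{y\sinh t-lt}$ for $y>0$. Since $b\sinh t=m\tanh t$, summing geometric series yields $\|\Pi\varphi\|\le\zeta$ and $\|\Pi(\varphi^2)\|\le\zeta$.

If $g=\Pi g$, then $\tilde g$ has only nonnegative powers, so $\|\Pi(\varphi^2\tilde g)\|\le\zeta\|g\|$. By the contraction principle, there is such a $g$ with
\[
g+\Pi(\varphi^2\tilde g)=\Pi\varphi,\qquad\|g\|\le\zeta/(1-\zeta).
\]
Put $E=g/\varphi+\tilde g\varphi$. Then $E=\tilde E$, so $E$ is real on the circle, and $|E|\le\frac52\zeta\le\frac12$. The equation for $g$ says that $\varphi(1-E)$ has only positive powers. Hence
\[
f:=e^{\frac b2(z+1/z)}(1-E)=z^{-m}e^{bz}\,\varphi(1-E)
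\]
has only powers $z^l$ with $l\ge1-m=-k$. Since $f=\tilde f$, it is a cosine polynomial of degree at most $k$.

With $x=(1+\operatorname{Re}z)/2$, the function $p(x)=e^bf=e^{Bx}(1-E)$ is therefore a positive polynomial of degree at most $k$ on $[0,1]$. It satisfies $|\log p(x)-Bx|\le(2\log2)|E|\le4\zeta$. Thus $p$ and $U(x)=x$ form a $4\zeta$-surrogate with zero distortion. Theorem~\ref{thm:alg} gives $\beta\eps_k\le8H\zeta$.\qed

\end{document}
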